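# When Pruning Moves Its Own Context: Near-Tight Policy Regret for Drifting Bandits with Running-Average Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

BANCO treats proximity graph pruning as a drifting linear bandit. It states a dynamic regret bound of order $T^{2/3}B^{1/3}$ for horizon $T$ and variation budget $B$. Its context includes the graph's average degree, which earlier pruning decisions determine, so this regret does not measure lost cumulative reward.

We determine the best possible guarantee on cumulative reward in an idealized version of the model, where the context is the running average of past actions. We assume a fixed number of actions, oblivious drift with a known budget $B\ge1$, and noise independent of the actions. If the context coefficient may drift freely, every learner loses $\Omega(T)$ in the worst case. If it is constant but unknown, and $B\le T^{1/4}$, the minimax loss is

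$$\tilde\Theta\big(T^{6/7}B^{4/7}\big)\ \text{ for a graph of fixed size},\qquad \tilde\Theta\big(T^{36/43}B^{28/43}\big)\ \text{ for a graph grown by insertion}.$$

The lower bounds need only two actions and hold with immediate feedback. The matching algorithm uses $\tilde O(T^{1/3}B^{2/3})$ adaptively timed batches, the same order as BANCO.

**CCS Concepts:** Theory of computation → Online learning theory.

**Keywords:** Proximity Graphs, Non-stationary Bandits, Policy Regret, Lower Bounds

## 1 Introduction

### 1.1 Background and Motivation

Proximity graphs for nearest neighbor search are pruned one node at a time. Cheng et al. [5] propose to choose each node's pruning parameters with a bandit algorithm, BANCO. The reward is linear in a context and a one-hot action, and its coefficients drift. They measure performance by dynamic regret, which compares each action with the best action *in the context that actually occurred*. They identify minimizing this regret with maximizing cumulative reward [5, §4.2].

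That identification requires contexts that the learner cannot influence. Here the context contains the global average degree. Keeping more edges at one node raises this average slightly, and so affects every later reward. The accumulated effect can be as large as the immediate one. Dynamic regret ignores it, because within a round the context adds the same amount to every action.

**Key Question 1.** *How close can any learner come to the best cumulative reward?*

The lasting effect is hard to measure. One decision moves the average degree by only about $1/T$, and slow drift in the rewards can imitate such movement. The difficulty may also depend on how the graph is built. Monotonic Search Networks (MSNs) prune a graph whose nodes are all present from the start. Small-World Graphs (SWGs) grow by insertion, so their averages are easy to move early on.

**Key Question 2.** *Do the two graph families have the same optimal rate?*

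### 1.2 Key Contributions

We answer both questions in the running-average model of Section 4, for a fixed number of actions, action-independent noise, and oblivious drift with known budgets and $B\ge1$.

- **Lower bounds.** Suppose the context coefficient is constant and $B\le T^{1/4}$. Every learner loses $\Omega(T^{6/7}B^{4/7})$ on some MSN instance and $\Omega(T^{36/43}B^{28/43}/\log T)$ on some SWG instance. Earlier constructions give $\Omega(T^{2/3}B^{1/3})$. The loss thus becomes nearly linear at $B=T^{1/4}$, whereas the usual rate does so only at $B=T$.
- **Matching algorithm.** One batched algorithm attains both rates up to logarithmic factors. The two families therefore have different optimal exponents, $6/7\approx0.857$ and $36/43\approx0.837$.
- **Drifting context coefficient.** If this coefficient may move by $D$, the minimax loss gains an additive term $DT$, again up to logarithmic factors.

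Sections 2–4 give the background and the model. Section 5 presents the algorithm, and Section 6 states the bounds. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Proximity Graphs

NSG [9] and HNSW [17] represent the fixed-size and incremental constructions. We take the bandit formulation of pruning, the average-degree context and the concatenated feature map from [5]. Our results concern that reward model. We make no claim about recall on particular point sets, and we use none of the theorems of [5].

### 2.2 Multi-armed Bandits

Under a variation budget, the standard rate of dynamic regret is $T^{2/3}B^{1/3}$ [2, 6]. Hu et al. [14] recently attained this rate for linear bandits whose decision sets react to the learner. Their benchmark still uses the decision sets that occurred.

Policy regret [1] evaluates a competitor on the history it would have produced itself. The closest model we know is that of Tang, Ho and Liu [19], where rewards depend on a geometrically discounted average of past decisions. They obtain the rate $T^{2/3}$ for fixed reward functions, against the best fixed policy. Rates of $\sqrt T$ are known for bounded memory [16] and stable linear dynamics [18]. In these models the influence of an action fades quickly. In ours it persists, and it must be separated from drift.

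Several of our tools have precedents. Gaussian random walks hide the better arm in lower bounds for switching costs [4, 7]. Randomized blocks are the basis of switchback experiments, which have been analyzed under finite carryover [3] and geometric mixing [13]. Randomization removes an unknown baseline in [10] and oblivious disturbances in [12]. Our estimator is Huber's [15], whose tolerance of oblivious outliers is studied in [8].

## 3 Preliminaries

Throughout, $T$ exceeds a large absolute constant and $\ell=\ln T$. The symbols $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change from line to line.

Round $t$ processes one node of a graph with $n_t$ nodes, where

$$n_t=T\quad\text{(MSN)},\qquad n_t=t\quad\text{(SWG)}.$$

Besides standard probability inequalities, we use Hardy's inequality [11]: for nonnegative $g_1,\dots,g_n$,

$$\sum_{t\le n}\Big(\frac1t\sum_{s\le t}g_s\Big)^2\le4\sum_{t\le n}g_t^2 .$$

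## 4 System Model and Problem Formulation

### 4.1 Pruning with a Global Context

**4.1.1 Context.** The context records the fraction of nodes pruned by each action so far:

$$x_t=\frac1{n_t}\sum_{s<t}e_{a_s}\in\mathbb R^K .$$

Suppose each action determines the degree of its node, and unprocessed nodes have a default degree. Then the average degree is an affine function of $x_t$. Our lower bounds use only the coordinate $x_t(1)$. This is the rescaled average degree when action 1 alone departs from the default.

We have $\|x_t\|_1\le1$. For $s\ge t$, the identity $n_s(x_s-x_t)=\sum_{t\le u<s}e_{a_u}-(n_s-n_t)x_t$ gives

$$\|x_s-x_t\|_1\le 2(s-t)/n_s. \tag{1}$$

**4.1.2 Action.** The learner chooses $a_t\in\{1,\dots,K\}$, where $K\ge2$. It may randomize.

**4.1.3 Reward.** With the feature map $\phi(x,a)=(x,e_a)$ and $\theta_t=(\beta_t,\mu_t)\in[-1,1]^{2K}$, the reward is

$$r_t=\langle\beta_t,x_t\rangle+\mu_t(a_t)+\eta_t .$$

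The noise variables are independent, with mean zero and variance at most one, and are drawn independently of the learner. The sequence $(\theta_t)$ is fixed in advance and satisfies

$$\sum_{t<T}\big(\|\beta_{t+1}-\beta_t\|_\infty+\|\mu_{t+1}-\mu_t\|_\infty\big)\le B,\qquad \max_t\|\beta_t-\beta_1\|_\infty\le D .$$

The learner knows $T$, $B\ge1$ and $D\in[0,2]$. The value $D=2$ imposes no restriction. For fixed $K$, this variation agrees with the Euclidean variation of [5] up to constants.

### 4.2 Problem Formulation

Let $U(a_1,\dots,a_T)$ be the total mean reward of an action sequence, evaluated on the contexts it generates. The *policy regret* is

$$P_T=\max_{a'_1,\dots,a'_T}U(a'_1,\dots,a'_T)-\mathbb E\,U(a_1,\dots,a_T).$$

Minimizing $P_T$ is the same as maximizing expected cumulative reward. Since $|U|\le2T$, we have $P_T\le4T$. Let $P_T^*$ be the infimum over learners of the worst-case $P_T$.

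Exchanging sums gives $U=\sum_tq_t(a_t)$, where

$$q_t(a)=\mu_t(a)+\sum_{u>t}\frac{\beta_u(a)}{n_u}.\qquad\text{Hence}\qquad P_T=\mathbb E\sum_t\Big(\max_aq_t(a)-q_t(a_t)\Big). \tag{2}$$

We call the $t$-th summand the *loss* of round $t$. The weight $w_t=\sum_{u>t}1/n_u$ satisfies $1-t/T\le w_t\le\ell$, so each loss lies in $[0,4\ell]$.

The dynamic regret of [5] reduces here to $R_T=\mathbb E\sum_t(\max_a\mu_t(a)-\mu_t(a_t))$.

**Proposition 1 (Two Obstructions).** *In both graph families:*

1. *There is a two-action instance without drift on which every learner has $R_T+P_T\ge\lfloor T/2\rfloor/4$.*
2. *$P_T^*\ge\min\{D,1\}\,T/12$.*

See Appendix A.1. By part 1, a learner that guarantees sublinear $R_T$ loses a linear amount of reward on some instance. By part 2, sublinear $P_T$ requires a nearly constant context coefficient. The main question is what can be achieved in that case.

## 5 Algorithm Design

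Assume $1\le B\le T^{1/4}$, and put $z=B^4/T\le1$. Both the algorithm and the lower bound use the following quantities.

| Family | $N$ | $\Delta$ | $m$ | Rate $\rho$ | $\Lambda$ |
|---|---|---|---|---|---|
| MSN | $T$ | $1$ | $Tz^{1/7}$ | $Tz^{1/7}=T^{6/7}B^{4/7}$ | $1$ |
| SWG | $Tz^{7/43}$ | $z^{6/43}$ | $Tz^{1/43}$ | $Tz^{7/43}=T^{36/43}B^{28/43}$ | $\ell$ |

Define $\tau(H,\epsilon)=B^{4/7}(H/\epsilon)^{6/7}$ and $\epsilon_0=z^{1/6}$. Substitution gives

$$m=\tau(T,\Delta),\qquad \rho=m\Delta=\tau(N,\Delta)\le N,\qquad B^4\le m\le T,\qquad T\epsilon_0=T^{5/6}B^{2/3}\le\rho. \tag{3}$$

For SWGs we also have $\Delta^6N=B^4$.

### 5.1 Core Idea

We first explain the exponents informally. In a graph with $H$ nodes, changing $L$ consecutive actions moves the context by $L/H$. An average of $L$ rewards has noise $L^{-1/2}$, and drift can exceed this level in $B\sqrt L$ such experiments. Measuring a lasting effect to accuracy $\epsilon$ therefore takes about $B\sqrt L+H^2/(L^3\epsilon^2)$ experiments. With the best $L$, this is $\tau(H,\epsilon)$ rounds.

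The learner needs this accuracy only when two actions are within about $\epsilon$ of each other, and then each round of experimentation costs about $\epsilon$. The total cost is $\epsilon\,\tau(T,\epsilon)=B^{4/7}T^{6/7}\epsilon^{1/7}$. An MSN learner starts from $\epsilon\approx1$, which gives the exponent $6/7$.

An SWG learner can also experiment while the graph is small. It reaches accuracy $\Delta$ in $N=\tau(N,\Delta)$ rounds, at constant cost per round. Balancing $N$ against the later cost $\Delta\,\tau(T,\Delta)$ gives the exponent $36/43$.

### 5.2 Algorithm Details

**Probes.** A probe of a pair $a<b$ occupies three consecutive intervals $I_1,I_2,I_3$ of $L$ rounds each. Draw a fresh fair sign $\sigma$. Play $a$ on $I_1$ and $I_3$. On $I_2$, play $a$ if $\sigma=1$ and $b$ otherwise. Record

$$Y=\frac{\sigma}{hL}\Big(\sum_{u\in I_3}r_u-\sum_{u\in I_1}r_u\Big),\qquad h=\frac12\sum_{u\in I_3}\frac1{n_u}.$$

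**Tests.** Let $B\le H\le T$ and $H^{-1/6}\le\epsilon\le1$. The procedure $\mathrm{Test}(a,b,H,\epsilon)$ uses

$$L=\Big\lceil\big(H^2/(B\epsilon^2)\big)^{2/7}\Big\rceil,\qquad k=\big\lceil10^4\ell B\sqrt L\big\rceil,\qquad \lambda=\epsilon B^{1/2}L^{1/4}.$$

It runs $k$ probes, which need not be consecutive. Let $\psi$ clip its argument to $[-20\lambda,20\lambda]$. The test returns a zero $\hat\delta_{ab}$ of the continuous nonincreasing function $F(p)=\sum_{i\le k}\psi(Y_i-p)$. We put $\hat\delta_{ba}=-\hat\delta_{ab}$.

Rounding at most doubles $L$ and $k$. So for an absolute constant $C_1\ge1$, the duration of a test satisfies

$$3kL\le C_1\ell\,\tau(H,\epsilon). \tag{4}$$

**Algorithm 1: Probe and Eliminate.** Set $Q=\lceil T^{1/3}\rceil$, $L_0=\lceil(T/B)^{2/3}\rceil$ and $\Delta'=(C_1K^2\ell)^{7/6}\Delta$. Each pair keeps an estimate $\hat\delta_{ab}$ and a radius $\epsilon_{ab}=\epsilon_{ba}$.

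*Stage I: Early measurement.* If $\Delta'\le1$, run $\mathrm{Test}(a,b,N,\Delta')$ for every pair and set $\epsilon_{ab}=\Delta'$. Otherwise set $\hat\delta_{ab}=0$ and $\epsilon_{ab}=2$.

*Stage II: Measurement on demand.* Repeat the following epoch until round $T$. Let $t$ be the first round of the epoch.

1. *Calibrate.* Play each action $a$ for $Q$ rounds, and let $\hat\mu(a)$ be its average reward.
2. *Eliminate.* Let $S$ be the set of actions $a$ such that, for all $b\ne a$,
$$\hat\mu(b)-\hat\mu(a)+w_t\hat\delta_{ba}\le w_t(\epsilon_{ab}+2D).$$
3. *Probe.* If some pair in $S$ has radius at least $2\epsilon_0$, take a pair in $S$ of largest radius. Run the next probe of $\mathrm{Test}(a,b,T,\epsilon_{ab}/2)$. If this completes the test, update $\hat\delta_{ab}$ and halve $\epsilon_{ab}$.
4. *Exploit.* If there is no such pair, play any action of $S$ for $L_0$ rounds (any action at all if $S$ is empty).

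All these tests have admissible parameters, because $\epsilon_0\ge T^{-1/6}$ and $\Delta\ge N^{-1/6}$. By (3) and (4), Stage I lasts at most

$$C_1K^2\ell\,\tau(N,\Delta')=\rho\le N$$

rounds. Hence $n_t\le H$ during every probe of every test.

### 5.3 Complexity Analysis

Let $M_0=T^{1/3}B^{2/3}$. In fixed dimension, this is the order of the number of batches prescribed in [5, Corollary 1].

**Theorem 1 (Batch Complexity).** *For $1\le B\le T^{1/4}$, Algorithm 1 has at most $CK^2\ell M_0$ epochs. It can be run with $O(K^2\ell M_0)$ adaptively timed batches of feedback.*

See Appendix A.2.

## 6 Theoretical Analysis

### 6.1 Confidence Bound Analysis

Drift may be concentrated in a few probes, which would give their plain average a large variance. The random sign makes each probe's error symmetric, so we can clip it without introducing bias.

**Proposition 2 (Accuracy of a Test).** *Suppose the start times of the probes of $\mathrm{Test}(a,b,H,\epsilon)$ depend only on the past, and $n_t\le H$ during these probes. The probability that the test is completed and*

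$$\big|\hat\delta_{ab}-(\beta_1(a)-\beta_1(b))\big|>\epsilon+2D$$

*is at most $2T^{-2}$.*

See Appendix A.3.

### 6.2 Regret Analysis

**6.2.1 Upper Bound.**

**Theorem 2 (Policy Regret of Algorithm 1).** *In the model of Section 4, with $1\le B\le T^{1/4}$, Algorithm 1 satisfies*

$$P_T\le CK^3\ell^3\rho+C\ell DT .$$

See Appendix A.4.

**6.2.2 Lower Bound.** We hide the context in a random baseline. Partition the rounds $1,\dots,t_1$ into intervals called *segments*, and give each segment $J$ a scale $L_J\ge1$. Cut $J$ into blocks of $\lfloor L_J\rfloor$ rounds, the last possibly shorter. There are at most $1+2|J|/L_J$ such blocks.

Fix $\kappa\in(0,1]$. The baseline starts at $f_0=0$. At the first round of each block of $J$ it makes an independent $\mathcal N(0,\kappa^2/L_J)$ jump, and it is otherwise constant.

Write $g_t=\mathbf 1\{a_t=1\}$ and $y_t=x_t(1)$, with $g_0=y_0=0$. Define the *energy* of the context path as

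$$\mathcal E(y)=\sum_JL_J^2\sum_{t\in J}(y_t-y_{t-1})^2 .$$

**Proposition 3 (Masking by Drift).** *Fix a learner, a number $\omega>0$ and a deterministic sequence $(\alpha_t)$. Let $\mathbb P_\pm$ be the law of the learner's random seed and its first $t_1$ actions and rewards when*

$$r_t=\pm\omega y_t+f_t+\alpha_tg_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,1).$$

*Then $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le4\omega^2\kappa^{-2}\,\mathbb E_-\mathcal E(y)$.*

See Appendix A.5. The bound holds for every adaptive experiment. In the hard instance, action 1 is costly until a window of about $m$ rounds, in which the sign of its lasting effect decides the best action. For SWGs, Hardy's inequality limits the energy that a few early plays of action 1 can produce.

**Theorem 3 (Lower Bound).** *Let $K\ge2$ and $1\le B\le T^{1/4}$. Every learner, even one with immediate feedback, has*

$$P_T\ge c\,\rho/\Lambda$$

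*on some instance with $D=0$ and standard Gaussian noise.*

See Appendix A.6.

**6.2.3 Minimax Rate.** Use the same formulas for $\rho$ when $B>T^{1/4}$.

**Corollary 1 (Minimax Policy Regret).** *In the model of Section 4, for all $K\ge2$, $B\ge1$ and $D\in[0,2]$,*

$$\frac c\Lambda\min\{T,\rho+DT\}\le P_T^*\le CK^3\ell^3\min\{T,\rho+DT\}.$$

See Appendix A.7.

## 7 Conclusion

When pruning decisions determine a global context, a $T^{2/3}$ guarantee on dynamic regret cannot be extended to cumulative reward by any algorithm. In the running-average model, with a constant context coefficient and fixed $K$ and $B\ge1$, the optimal exponents are $6/7$ for fixed-size graphs and $36/43$ for growing graphs.

We have not optimized the dependence on $K$ or the logarithms. Unknown budgets, budgets below one, and local contexts that depend on earlier actions remain open.

## A Proof

### A.1 Proof of Proposition 1

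*Part 1.* Take $\mu_t=(1/4,0)$ and $\beta_t=(-1,0)$. For $t\le T/2$ we have $q_t(1)=1/4-w_t\le-1/4$ and $q_t(2)=0$. In each such round, action 1 adds at least $1/4$ to $P_T$, and action 2 adds $1/4$ to $R_T$.

*Part 2.* Let $D'=\min\{D,1\}$. Take $\mu_t=0$ and $\beta_t=\pm D'\,\mathbf 1\{t>T/2\}\,e_1$. The first $\lfloor T/2\rfloor$ actions have the same law under both signs. In these rounds $q_t(a)=0$ for $a\ne1$, while $q_t(1)$ has the chosen sign and magnitude at least $D'/2$. The two policy regrets therefore sum to at least $\lfloor T/2\rfloor D'/2\ge D'T/6$. ∎

### A.2 Proof of Theorem 1

A Stage II test has accuracy $\epsilon\ge\epsilon_0$. Its interval length is

$$L=\big\lceil(T/B)^{2/3}(\epsilon_0/\epsilon)^{4/7}\big\rceil\le L_0,$$

so it has at most $C\ell M_0(\epsilon_0/\epsilon)^{2/7}$ probes. The accuracies used for one pair halve successively. Summing the geometric series gives at most $C\ell M_0$ probes per pair.

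There are at most $T/L_0\le M_0$ complete exploitation epochs, and at most one unfinished epoch. Feedback is needed once after Stage I, once after each calibration, and once at the end of each epoch. ∎

### A.3 Proof of Proposition 2

Write $\delta=\beta_1(a)-\beta_1(b)$. The definitions of $L$ and $\lambda$ give

$$HL^{-3/2}\le\lambda,\qquad \lambda\ge\epsilon^{6/7}B^{3/7}H^{1/7}\ge1\ge\epsilon .$$

*Step 1: Symmetry.* Condition on the history before a probe. For $u\in I_3$, let $\bar x_u$ be the average of $x_u$ over the two values of $\sigma$. Then

$$x_u=\bar x_u+\frac{\sigma L}{2n_u}(e_a-e_b).$$

Hence $Y=\delta'+\sigma Z$. Here $\delta'$ is a weighted average of $\beta_u(a)-\beta_u(b)$ over $u\in I_3$, so $|\delta'-\delta|\le2D$. With $u'=u+2L$,

$$Z=\frac1{hL}\sum_{u\in I_1}\Big[\mu_{u'}(a)-\mu_u(a)+\langle\beta_{u'}-\beta_u,x_u\rangle+\langle\beta_{u'},\bar x_{u'}-x_u\rangle+\eta_{u'}-\eta_u\Big].$$

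The variable $Z$ is independent of $\sigma$. Since $\psi$ is odd, $\psi(\sigma Z)$ has conditional mean zero.

*Step 2: Clean probes.* Call a probe *clean* if the variation inside it is at most $L^{-1/2}$. Its start time determines whether it is clean. The probes are disjoint, so at most $B\sqrt L\le k/2$ of them are not clean.

In a clean probe, the terms of $Z$ are bounded as follows.

- The changes in $\mu$ and $\beta$ contribute at most $L^{-1/2}/h$.
- By (1), the change in context contributes at most $(hL)^{-1}\sum_{u'\in I_3}4L/n_{u'}=8$.
- By Chebyshev's inequality, the noise contributes at most $4L^{-1/2}/h$ with probability at least $7/8$.

Since $h\ge L/(2H)$, with probability at least $7/8$ we have

$$|Z|\le8+10HL^{-3/2}\le18\lambda .$$

*Step 3: Concentration.* For probe $i$, let $X_i=\psi(\sigma_iZ_i+\epsilon)$. The difference $X_i-\psi(\sigma_iZ_i)$ is nonnegative, and it equals $\epsilon$ when $|Z_i|\le18\lambda$. So the conditional mean of $X_i$ is always nonnegative, and it is at least $7\epsilon/8$ for a clean probe. In a completed test, the conditional means sum to at least $7k\epsilon/16$.

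Set $X_i=0$ for a probe that never starts or that starts too late to finish. Each $X_i$ lies in an interval of length $40\lambda$. By the Azuma–Hoeffding inequality, the probability that the test is completed with $\sum_iX_i\le0$ is at most

$$\exp\Big(-\frac{2(7k\epsilon/16)^2}{k(40\lambda)^2}\Big)\le\exp\Big(-\frac{k}{5000\,B\sqrt L}\Big)\le T^{-2}.$$

Otherwise, monotonicity of $\psi$ gives $F(\delta-2D-\epsilon)\ge\sum_iX_i>0$. Therefore $\hat\delta_{ab}>\delta-2D-\epsilon$. The other direction is symmetric. ∎

### A.4 Proof of Theorem 2

The algorithm draws its tests from a fixed list of at most $K^2\ell$ tests. By Proposition 2, with probability at least $1-2K^2\ell T^{-2}$, all pairs satisfy

$$\big|\hat\delta_{ab}-(\beta_1(a)-\beta_1(b))\big|\le\epsilon_{ab}+2D \tag{5}$$

throughout Stage II. The total loss never exceeds $4T$, so the failure event contributes at most $8K^2\ell/T$.

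*Step 1: Rounds charged in full.* An epoch has at most $KQ+3L_0\le4KL_0$ rounds. We charge the maximal loss $4\ell$ to:

- the at most $\rho$ rounds of Stage I;
- the calibration rounds, which number at most $CK^3\ell M_0Q$ by Theorem 1;
- the at most $8KL_0$ rounds in epochs that start before round $4KL_0$.

By (3), the total charge is at most $CK^3\ell^2\rho$.

*Step 2: A surrogate for $q_u$.* Take any remaining round $u$, in an epoch starting at $t$. Then $u\le2t$. Define $\tilde q(a)=\hat\mu(a)+w_t\beta_1(a)$. Averaging over the calibration rounds $s$ of action $a$ gives

$$\begin{aligned}\tilde q(a)-\langle\beta_t,x_t\rangle-q_u(a)={}&\operatorname{avg}_s\big[\mu_s(a)-\mu_u(a)+\langle\beta_s-\beta_t,x_s\rangle+\langle\beta_t,x_s-x_t\rangle+\eta_s\big]\\&+(w_t-w_u)\beta_1(a)+\sum_{j>u}\frac{\beta_1(a)-\beta_j(a)}{n_j}.\end{aligned}$$

Let $v$ be the variation inside the epoch. Let $\xi$ be the largest absolute value among the $K$ noise averages of its calibration. We have $\|x_s-x_t\|_1\le2KQ/t$ by (1), and $w_t-w_u\le4KL_0/t$. So for every $a$, the displayed expression has absolute value at most

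$$d_u=v+\xi+\ell D+12KL_0/u .$$

Each epoch contains at most $3L_0$ remaining rounds. Given the history before the epoch, $\xi$ has mean at most $\sqrt{K/Q}$. Theorem 1, the bound $L_0M_0\le2T$ and (3) now give

$$\mathbb E\sum_ud_u\le3L_0B+CK^2\ell T\sqrt{K/Q}+\ell DT+CK\ell L_0\le CK^3\ell\rho+\ell DT .$$

The term $\langle\beta_t,x_t\rangle$ does not depend on $a$. Hence the loss at round $u$ is at most

$$2d_u+\max_a\tilde q(a)-\tilde q(a_u).$$

*Step 3: Surrogate gaps.* Assume (5), and let $a^\circ$ maximize $\tilde q$. Then $a^\circ\in S$, and every other $a\in S$ satisfies

$$\tilde q(a^\circ)-\tilde q(a)\le2\ell(\epsilon_{aa^\circ}+2D).$$

During exploitation, this is at most $4\ell(\epsilon_0+D)$. During a probe of accuracy $\epsilon$, it is at most $4\ell(\epsilon+D)$, because the largest radius in $S$ is $2\epsilon$.

The terms $4\ell\epsilon_0$ and $4\ell D$ sum to at most $4\ell(\rho+DT)$. For each pair, the Stage II accuracies halve successively, starting from a value at most $\Delta'$. By (4), the terms $4\ell\epsilon$ sum to at most

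$$K^2\sum_\epsilon4\ell\epsilon\cdot C_1\ell\,\tau(T,\epsilon)\le CK^2\ell^2B^{4/7}T^{6/7}(\Delta')^{1/7}\le CK^{7/3}\ell^{13/6}\rho .$$

Adding the three steps proves the theorem. ∎

### A.5 Proof of Proposition 3

*Step 1: An exact formula.* Condition on the learner's seed. Put $o_t=r_t-\alpha_tg_t$, so that $y_t$ is a function of $o_1,\dots,o_{t-1}$. The vector $\zeta=f+\eta$ is centered Gaussian with covariance

$$\Sigma=\mathrm{Id}+A\Gamma A^\top .$$

Here $\Gamma$ is the diagonal matrix of jump variances, and $A$ maps jumps to their cumulative sums. Let $\varphi$ be the density of $\zeta$.

The map $o\mapsto o\mp\omega y(o)$ shifts each coordinate by a function of earlier coordinates. It is therefore a bijection that preserves Lebesgue measure, and $o$ has density $\varphi(o\mp\omega y(o))$ under $\mathbb P_\pm$. Under $\mathbb P_-$, the log-likelihood ratio is

$$\log\frac{\varphi(\zeta)}{\varphi(\zeta-2\omega y)}=2\omega^2y^\top\Sigma^{-1}y-2\omega\,y^\top\Sigma^{-1}\zeta .$$

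Write $\Sigma=GG^\top$ with $G$ lower triangular. The coordinates of $G^{-1}\zeta$ are independent standard Gaussians. The coordinate $(G^{-1}y)_t$ is a bounded function of the first $t-1$ of them. So the last term has mean zero, and

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=2\omega^2\,\mathbb E_-\big[y^\top\Sigma^{-1}y\big].$$

*Step 2: Bounding the quadratic form.* Suppose $y=e+Au$, and let $p=\Sigma^{-1}y$. By Cauchy–Schwarz,

$$p^\top y=p^\top e+(A^\top p)^\top u\le(p^\top\Sigma p)^{1/2}\big(\|e\|_2^2+u^\top\Gamma^{-1}u\big)^{1/2}.$$

Hence $y^\top\Sigma^{-1}y\le\|e\|_2^2+u^\top\Gamma^{-1}u$.

Choose $u$ so that, on each block $I$, the vector $Au$ equals the value of $y$ at the last round of $I$. Let $V_I=\sum_{t\in I}|y_t-y_{t-1}|$. Then $|u_I|\le V_I$, and $|e_t|\le V_I$ for $t\in I$. A block of segment $J$ therefore contributes at most

$$(1+\kappa^{-2})L_JV_I^2\le2\kappa^{-2}L_J^2\sum_{t\in I}(y_t-y_{t-1})^2 .$$

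Summing over blocks gives $y^\top\Sigma^{-1}y\le2\kappa^{-2}\mathcal E(y)$. Averaging over the seed completes the proof. ∎

### A.6 Proof of Theorem 3

*Step 1: Construction.* For MSNs, let $t_0=0$. For SWGs, let $t_0=2^j-1$, where $T/4<2^j\le T/2$, and cover the first $t_0$ rounds by the segments

$$J_i=[2^i,2^{i+1}),\qquad L_i=\frac{2^i}{\Delta\sqrt{\min\{2^i,N\}}}\ge2^{i/2},\qquad 0\le i<j .$$

In both families, the last segment is the window

$$J_*=(t_0,t_1],\qquad t_1=t_0+m',\qquad m'=\lfloor m/4\rfloor\ge m/8,\qquad L_*=(m/B)^{2/3}\ge1 .$$

Since $t_1\le3T/4$, we have $w_t\ge1/4$ on the window. Draw the baseline $f$ as in Section 6.2.2, and set

$$\beta_t=\pm\omega e_1,\qquad \mu_t(a)=f_t-\tfrac14\,\mathbf 1\{a=1,\ t\le t_0\}.$$

The values of $\kappa$ and $\omega$ are chosen below.

*Step 2: Three estimates.* We claim that, for an absolute constant $C_2\ge1$,

$$\sum_J\Big(1+\frac{2|J|}{L_J}\Big)L_J^{-1/2}\le C_2B,\qquad \sum_J\Big(1+\frac{2|J|}{L_J}\Big)L_J^{-1}\le C_2\Lambda, \tag{6}$$

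and

$$\mathcal E(y)\le C_2\Lambda/\Delta^2\quad\text{whenever}\quad\sum_{t\le t_0}g_t\le\lceil N\rceil. \tag{7}$$

For the window, (3) gives $|J_*|L_*^{-3/2}\le B$ and $|J_*|L_*^{-2}\le(B^4/m)^{1/3}\le1$. On the window we also have $|y_t-y_{t-1}|\le1/n_t\le4/T$. Its energy is therefore at most

$$16\,mL_*^2/T^2=16\,m^{7/3}B^{-4/3}T^{-2}=16/\Delta^2 .$$

This proves the claims for MSNs.

For the early segments of an SWG, we have $\sum_iL_i^{-1/2}\le\sum_i2^{-i/4}\le C$. Moreover, since $\Delta^6N=B^4$,

$$\sum_i|J_i|L_i^{-3/2}=\Delta^{3/2}\sum_i\min\{2^{i/4},\,N^{3/4}2^{-i/2}\}\le C\Delta^{3/2}N^{1/4}=CB .$$

Each of the $j\le2\ell$ early segments has $L_i^{-1}\le1$ and $|J_i|L_i^{-2}\le1$. This proves (6).

For (7), the SWG context satisfies $t(y_t-y_{t-1})=g_{t-1}-y_{t-1}\in[-1,1]$. So the energy of $J_i$ is at most

$$\frac1{\Delta^2\min\{2^i,N\}}\sum_{t\in J_i}(g_{t-1}-y_{t-1})^2 .$$

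Each segment with $2^i\le N$ contributes at most $\Delta^{-2}$. Since $g$ and $y$ are nonnegative, Hardy's inequality gives

$$\sum_{t\le t_0}(g_{t-1}-y_{t-1})^2\le\sum_{t\le t_0}(g_t^2+y_t^2)\le5\sum_{t\le t_0}g_t\le10N .$$

The segments with $2^i>N$ thus contribute at most $10\Delta^{-2}$ in total. This proves (7).

*Step 3: The instance is usually admissible.* Set

$$\kappa=\frac1{32C_2\sqrt\Lambda},\qquad \omega=\frac{\kappa\Delta}{6\sqrt{C_2\Lambda}}=\frac{\Delta}{192\,C_2^{3/2}\Lambda}.$$

Let $\mathcal G$ be the event that the absolute jumps of $f$ sum to at most $B/2$ and that $\max_t|f_t|\le1/2$. By (6), Markov's inequality and Kolmogorov's maximal inequality,

$$\Pr(\mathcal G^c)\le2\kappa C_2+4\kappa^2C_2\Lambda\le1/8 .$$

On $\mathcal G$, both signs give admissible instances with $D=0$. All coefficients lie in $[-1,1]$, and the variation is at most $B/2+1/4\le B$.

*Step 4: The signs are hard to distinguish.* Let $\mathcal A$ be the event that action 1 is played fewer than $N$ times up to round $t_0$, and at most $m'/2$ times in the window.

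Consider a modified learner that switches permanently to action 2 once it has played action 1 a total of $\lceil N\rceil$ times within the first $t_0$ rounds. Under either sign, $\mathcal A$ has the same probability for the original and modified learners.

The modified learner always satisfies (7), so Proposition 3 bounds its divergence by $1/9$. Pinsker's inequality then gives, for the original learner,

$$\mathbb P_-(\mathcal A^c)+\mathbb P_+(\mathcal A)\ge3/4 .$$

*Step 5: Regret.* By (2), for every $a\ne1$,

$$q_t(1)-q_t(a)=\pm\omega w_t-\tfrac14\mathbf 1\{t\le t_0\}.$$

Under the plus sign, the total loss on $\mathcal A$ is at least $\omega m'/8$. Under the minus sign, the total loss on $\mathcal A^c$ is at least $\min\{N/4,\omega m'/8\}$. This minimum equals $\omega m'/8$, because $\omega m'\le\Delta m\le N$.

Losses are nonnegative, and $f$ is drawn independently of the seed and the noise. Taking the supremum over admissible instances, we obtain

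$$2\sup P_T\ge\frac{\omega m'}8\Big(\mathbb P_-(\mathcal A^c)+\mathbb P_+(\mathcal A)-2\Pr(\mathcal G^c)\Big)\ge\frac{\omega m'}{16}\ge\frac{c\,\Delta m}{\Lambda}=\frac{c\,\rho}{\Lambda}.\qquad∎$$

### A.7 Proof of Corollary 1

For $B\le T^{1/4}$, the upper bound follows from Theorem 2 and $P_T\le4T$. For larger $B$ we have $\rho\ge T$, and $P_T\le4T$ suffices.

The class of instances grows with $B$ and $D$. Theorem 3, applied with budget $\min\{B,T^{1/4}\}$, gives $P_T^*\ge c\min\{T,\rho\}/\Lambda$. Averaging this with part 2 of Proposition 1 gives the lower bound. ∎
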